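# ORACLE INEQUALITIES FOR ITERATED MODIFIED TIKHONOV REGULARIZATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We iterate Neubauer's modified Tikhonov functional along an a-priori sequence of parameters. For linear problems with a reflexive data space and any convex penalty satisfying the usual compactness condition, the Bregman error, based at the regularized solution, never increases, although the data are noisy. After $O(|\log\delta|)$ steps it is at most the worst-case error of Tikhonov regularization at noise level $c\delta$ with the best parameter in a prescribed interval $(0,\beta_0]$. Here $c>2$ is arbitrary. In this generality no method allows $c<2$ or a leading constant below 1, and no parameter choice rule satisfies such an inequality with any constants. For nonlinear problems the inequality holds up to a factor, for small $\delta$, under a Taylor remainder estimate and a source condition with a small source element.

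**1. Introduction.** Let $F:\mathcal D(F)\subset X\to Y$ be an operator between Banach spaces. We wish to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, where $\delta>0$ is known. Tikhonov regularization minimizes

$$\frac1p\|F(x)-z\|^p+\alpha R(x),\qquad \alpha>0, \tag{1.2}$$

with $z=y^\delta$ and a convex penalty $R$. Errors are measured by the Bregman distance

$$D_\xi(u,x):=R(u)-R(x)-\langle\xi,u-x\rangle,\qquad \xi\in\partial R(x).$$

The best value of $\alpha$ depends on the unknown solution. For quadratic regularization in Hilbert spaces there are a-posteriori rules that match the best error bound up to a constant (see [2, 17, 19, 20]).

Less is known in Banach spaces. The discrepancy principle and the balancing principle attain the rates that follow from variational source conditions [1, 9]. These rates end at $O(\delta)$, as do those obtained from the error splitting in [8]. The enhanced rates of [4, 7, 14, 16], and those of [18] for Bregman iteration, were obtained with parameters tuned to the smoothness of $x^\dagger$. Moreover, these Banach space results concern upper bounds for the Tikhonov error, which may be far larger than the error itself.

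To avoid a parameter search, Neubauer [15] proposed minimizing

$$\big|\,\|F(x)-y^\delta\|-\delta\,\big|^p+\beta R(x) \tag{1.3}$$

with $\beta=O(\delta^p)$. He obtained the rate $O(\delta)$ under a source condition and expected that the enhanced rates are out of reach for this functional.

We show that an iterated form of (1.3) competes with the actual error of optimally tuned Tikhonov regularization. Each step chooses data within the noise ball, guided by the dual variable of the previous step. Let $F$ be linear, $Y$ reflexive and $1<p<\infty$, and assume the usual compactness condition. For any prescribed $\beta_0>0$ and $c>2$, the method returns $x_n$ and $\xi_n\in\partial R(x_n)$ with

$$D_{\xi_n}(x^\dagger,x_n)\le\inf_{0<\alpha\le\beta_0}\ \sup_{\|z-y\|\le c\delta}D_{\xi_\alpha(z)}\big(x^\dagger,x_\alpha(z)\big). \tag{1.4}$$

Here $x_\alpha(z)$ minimizes (1.2), and $\xi_\alpha(z)$ is the subgradient in its optimality condition. The inequality holds for every $\delta>0$. It requires no source condition, no smoothness or strict convexity of $R$ or of the norms, and no symmetry or triangle inequality for $D$. We are not aware of an earlier oracle inequality in this generality, with any constants.

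As in [3, 8, 11], the distance in (1.4) is based at the regularized solution. For the usual $L^q$ and $W^{1,q}$ penalties with $1<q<\infty$, changing the base point costs only a constant (see (5.1)).

Section 2 proves (1.4) and gives a variant consisting of one convex minimization problem. Section 3 treats nonlinear operators. Section 4 shows that the constants in (1.4) are optimal. It also confirms Neubauer's expectation for linear problems with uniformly smooth $Y$, under mild conditions on $R$. Section 5 applies the results to integral equations.

Two earlier ideas enter the construction. Certifying a decrease of the unknown error from $\delta$ alone is the principle of the monotone error rule [19] (see [6] for discretization methods in Banach spaces). The dual form of our iteration is the incremental scheme for rate-independent systems [13].

**2. Iterated modified Tikhonov regularization.** We use the following conditions.

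(A1) $X$ and $Y$ are real Banach spaces, $Y$ is reflexive, and $1<p<\infty$.

(A2) $R:X\to[0,\infty]$ is convex, and $\mathcal D:=\{x:R(x)<\infty\}\subset\mathcal D(F)$.

(A3) If $x_i\in\mathcal D$ and both $R(x_i)$ and $\|F(x_i)\|$ are bounded, then there is an $x\in\mathcal D$ such that, along a subsequence, $F(x_i)\rightharpoonup F(x)$ and $R(x)\le\liminf R(x_i)$.

(A4) $x^\dagger\in\mathcal D$ minimizes $R$ among the solutions of (1.1).

(A5) For every $x\in\mathcal D$ there is a bounded linear operator $F'(x):X\to Y$ such that $F(x+t(u-x))=F(x)+tF'(x)(u-x)+o(t)$ as $t\downarrow0$, for all $u\in\mathcal D$.

*Remark* 2.1. Convex constraints are regarded as part of $R$. Condition (A3) follows from the assumptions of [15], but it does not require $X$ to be reflexive. Linear operators are always assumed to be bounded on $X$, so they satisfy (A5).

Conjugate exponents are marked by a lower asterisk and adjoints by $\#$. Let $J$ be the subdifferential of $\frac1p\|\cdot\|^p$ on $Y$, and put $\Phi(w):=\frac1{p_*}\|w\|^{p_*}$ on $Y^*$. The map $J$ is monotone, $J(tr)=t^{p-1}J(r)$ for $t>0$, and

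$$w\in J(r)\iff r\in\partial\Phi(w)\iff \|w\|=\|r\|^{p-1}\ \text{ and }\ \langle w,r\rangle=\|r\|^p.$$

Under (A5) we call $(x,w)\in\mathcal D\times Y^*$ a *Tikhonov pair for* $(\alpha,z)$ if $x$ minimizes (1.2) and

$$\alpha w\in J(z-F(x)),\qquad F'(x)^\#w\in\partial R(x).$$

Its error is $D(x,w):=D_\xi(x^\dagger,x)$ with $\xi=F'(x)^\#w$. The worst-case error of Tikhonov regularization is

$$W(\alpha,\varepsilon):=\sup\{D(x,w): (x,w)\text{ is a Tikhonov pair for }(\alpha,z),\ \|z-y\|\le\varepsilon\}.$$

Our method is built from the following problem.

**Lemma 2.2.** *Let* (A1)–(A4) *hold. Let $\alpha>0$ and $\bar w\in Y^*$, and let $B\subset Y$ be the closed ball with center $b$ and radius $\varepsilon$. Then*

$$\frac1p\|F(x)-z\|^p+\alpha\big(R(x)-\langle\bar w,z\rangle\big) \tag{2.1}$$

*has a minimizer $(x,z)\in\mathcal D\times B$. For every such minimizer, $x$ minimizes* (1.2), *and there is a $w\in Y^*$ with*

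$$\alpha w\in J(z-F(x)),\qquad \langle w-\bar w,z-b\rangle=-\varepsilon\|w-\bar w\|. \tag{2.2}$$

*If* (A5) *holds, $w$ can be chosen so that $(x,w)$ is also a Tikhonov pair for $(\alpha,z)$.*

*Proof.* Along a minimizing sequence $R$ and $\|F\|$ are bounded. Existence follows from (A3) and the weak compactness of $B$. Keeping $z$ fixed shows that $x$ minimizes (1.2). Keeping $x$ fixed, the sum rule for subdifferentials gives a $w$ with $\alpha w\in J(z-F(x))$ such that $z$ minimizes $\langle w-\bar w,\cdot\rangle$ on $B$. This is (2.2).

Under (A5), replace $F$ in (2.1) by its linearization at $x$. The resulting functional is convex and differs from (2.1) by $o(t)$ along each segment in $\mathcal D\times B$ starting at $(x,z)$. Hence $(x,z)$ minimizes it as well. Its first term is continuous, so the sum and chain rules give one $w$ with all the stated properties. $\square$

We now define the method. Fix $\beta_0>0$, $0<\theta<1$, $\tau\ge1$ and $\sigma>0$, and put

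$$\beta_k:=\beta_0\theta^{(p-1)k},\qquad \gamma_k:=\beta_k^{1/(p-1)},\qquad B^\delta:=\{z:\|z-y^\delta\|\le\tau\delta\}.$$

Start with $w_{-1}:=0$. For $k=0,1,\dots$, let $(x_k,z_k)$ minimize

$$\frac1p\|F(x)-z\|^p+\beta_k\big(R(x)-\langle w_{k-1},z\rangle\big)\quad\text{on }\mathcal D\times B^\delta. \tag{2.3}$$

Choose $w_k$ according to Lemma 2.2, including its last assertion when (A5) holds. If $Y$ is smooth, this simply means $w_k=J(r_k)/\beta_k$, where $r_k:=z_k-F(x_k)$. Stop at the first index $n$ with

$$\|r_n\|\le\sigma\delta.$$

All results hold for every choice of the minimizers, which we assume to be exact. We put

$$c:=\max\{(1+\tau)/\theta,\ 1+\tau+\sigma\}. \tag{2.4}$$

Every value $c>2$ is obtained with $\tau=1$, $\theta=2/c$ and $\sigma=c-2$.

For $k=0$ and $\tau=1$, eliminating $z$ from (2.3) leaves

$$\frac1p\big(\|F(x)-y^\delta\|-\delta\big)_+^p+\beta_0R(x), \tag{2.5}$$

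the one-sided form of (1.3). For linear $F$, the optimality conditions say that $w_k$ minimizes

$$R^*(F^\#w)-\langle w,y^\delta\rangle+\gamma_k\Phi(w)+\tau\delta\|w-w_{k-1}\|,$$

where $R^*$ is the convex conjugate. This is the dual Tikhonov functional with an added dry friction term whose threshold is at least the noise level.

For the analysis we introduce

$$E(u;x,w):=R(u)-R(x)-\langle w,F(u)-F(x)\rangle.$$

Expanding both sides verifies the identity

$$E(u;x,w)=E(u;\tilde x,\tilde w)+E(\tilde x;x,w)+\langle\tilde w-w,F(u)-F(\tilde x)\rangle. \tag{2.6}$$

Fix a set $U$ with $x^\dagger\in U\subset\mathcal D$. We call $(x,w)$ *supporting* if $x\in U$ and $E(u;x,w)\ge0$ for all $u\in U$. For linear $F$ we take $U=\mathcal D$. Then every Tikhonov pair is supporting and satisfies $E(x^\dagger;x,w)=D(x,w)$.

**Lemma 2.3.** *Let* (A1)–(A5) *hold. Let $(x,w)$ and $(\tilde x,\tilde w)$ be supporting Tikhonov pairs for $(\alpha,z)$ and $(t^{p-1}\alpha,\tilde z)$, respectively, where $t>0$. Put $d:=\tilde w-w$, $\tilde r:=\tilde z-F(\tilde x)$, $E:=E(x^\dagger;x,w)$ and $\tilde E:=E(x^\dagger;\tilde x,\tilde w)$.*

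(i) *If $t<1$ and $\langle d,\tilde z-z\rangle\le0$, then*

$$\langle d,\tilde r\rangle\ge0\qquad\text{and}\qquad\tilde E+\langle d,\tilde r\rangle\le E+\langle d,\tilde z-y\rangle.$$

(ii) *If $t>1$ and $\langle d,\tilde z-y\rangle\le t\langle d,z-y\rangle$, then $E\le\tilde E$.*

*Proof.* Apply (2.6) with $u=x^\dagger$, and again with the two pairs interchanged. This gives

$$\langle d,F(x)-y\rangle\le\tilde E-E\le\langle d,F(\tilde x)-y\rangle. \tag{2.7}$$

Put $r:=z-F(x)$. Since $\alpha w\in J(r)$ and $\alpha\tilde w\in J(\tilde r/t)$, the monotonicity of $J$ yields

$$\langle d,\tilde r\rangle\ge t\langle d,r\rangle. \tag{2.8}$$

(i) By (2.7), $\langle d,F(\tilde x)-F(x)\rangle\ge0$. Together with the hypothesis and (2.8), this gives

$$\langle d,\tilde r\rangle\le\langle d,r\rangle\le t^{-1}\langle d,\tilde r\rangle.$$

As $t<1$, it follows that $\langle d,\tilde r\rangle\ge0$. The second assertion is the right inequality in (2.7).

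(ii) Subtracting (2.8) from the hypothesis and using (2.7), we obtain

$$\langle d,F(x)-y\rangle\le\langle d,F(\tilde x)-y\rangle\le t\langle d,F(x)-y\rangle.$$

As $t>1$, it follows that $\langle d,F(x)-y\rangle\ge0$. Now use the left inequality in (2.7). $\square$

**Lemma 2.4.** *Let* (A1)–(A5) *hold, let $(x,w)$ be a Tikhonov pair for $(\alpha,z)$, and put $r:=z-F(x)$. Then, for $0<t<1$, it is also a Tikhonov pair for $(t^{p-1}\alpha,z_t)$, where $z_t:=z-(1-t)r$.*

*Proof.* We have $z_t-F(x)=tr$ and $t^{p-1}\alpha w\in J(tr)$. By convexity,

$$\|z-F(u)\|^p\le t^{1-p}\|z_t-F(u)\|^p+(1-t)\|r\|^p$$

for all $u\in\mathcal D$, with equality for $u=x$. Hence $x$ also minimizes the new functional. $\square$

The next proposition is the common core of our oracle inequalities. We write $d_k:=w_k-w_{k-1}$ and $E_k:=E(x^\dagger;x_k,w_k)$.

**Proposition 2.5.** *Let* (A1)–(A5) *hold and $w_{-1}=0$. For $0\le k\le N$, let $(x_k,w_k)$ be any Tikhonov pairs for $(\beta_k,z_k)$ with $\|z_k-y\|\le\varepsilon$ and*

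$$\langle d_k,z_k-y\rangle\le0\quad(k\ge0),\qquad \langle d_k,z_k-z_{k-1}\rangle\le0\quad(k\ge1). \tag{2.9}$$

*Let $\mathcal P$ be the set of all Tikhonov pairs with $\alpha\ge\beta_N$ and $\|z-y\|\le\varepsilon/\theta$, and assume that they are all supporting. Then:*

(a) *$E_k\le E_{k-1}+\langle d_k,z_k-y\rangle\le E_{k-1}$ for $1\le k\le N$.*

(b) *$\|r_k\|^p\le p_*\beta_kR(x^\dagger)$ for $0\le k\le N$.*

(c) *For every $\alpha\in(0,\beta_0]$, some $(\tilde x,\tilde w)\in\mathcal P$ is a Tikhonov pair for $(\alpha,\tilde z)$ with*

$$\|\tilde z-y\|\le\max\{\varepsilon/\theta,\ \varepsilon+\|r_N\|\}\qquad\text{and}\qquad E_N\le E(x^\dagger;\tilde x,\tilde w).$$

*Proof.* Lemma 2.3(i) with $t=\theta$ gives (a), and also $E_k+\langle d_k,r_k\rangle\le E_{k-1}$.

For (b), put $a_k:=\gamma_k\Phi(w_k)=\|r_k\|^p/(p_*\beta_k)$. Since $r_k\in\gamma_k\partial\Phi(w_k)$,

$$\langle d_k,r_k\rangle\ge\gamma_k\big(\Phi(w_k)-\Phi(w_{k-1})\big)\ge a_k-a_{k-1}\qquad(k\ge1).$$

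Thus $E_k+a_k$ is nonincreasing. By (2.9),

$$E_0=R(x^\dagger)-R(x_0)+\langle w_0,z_0-y\rangle-\langle w_0,r_0\rangle\le R(x^\dagger)-p_*a_0.$$

As $E_k\ge0$, we conclude that $a_k\le R(x^\dagger)$.

For (c) there are three cases. If $\alpha=\beta_k$ with $k\le N$, take $(x_k,w_k)$ and use (a). If $\alpha<\beta_N$, take $(x_N,w_N)$ and use Lemma 2.4.

Otherwise $\alpha=t^{p-1}\beta_k$ with $1\le k\le N$ and $1<t<1/\theta$. Apply Lemma 2.2 with $\bar w=w_k$ and the ball with center $y$ and radius $t\varepsilon$. This gives a Tikhonov pair $(\tilde x,\tilde w)\in\mathcal P$ for $(\alpha,\tilde z)$. With $d:=\tilde w-w_k$ it satisfies

$$\langle d,\tilde z-y\rangle=-t\varepsilon\|d\|\le t\langle d,z_k-y\rangle.$$

By (a) and Lemma 2.3(ii), $E_N\le E_k\le E(x^\dagger;\tilde x,\tilde w)$. $\square$

The iterates of (2.3) satisfy $\|z_k-y\|\le(1+\tau)\delta$. They also satisfy (2.9), because $z_k$ minimizes $\langle d_k,\cdot\rangle$ on $B^\delta$, and this ball contains $y$ and $z_{k-1}$. More precisely, (2.2) gives

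$$\langle d_k,z_k-y\rangle\le-(\tau-1)\delta\|d_k\|. \tag{2.10}$$

**Theorem 2.6.** *Let* (A1)–(A4) *hold and let $F$ be linear. For all $\delta>0$ and $\|y^\delta-y\|\le\delta$, the errors $D(x_k,w_k)$ are nonincreasing in $k$. The iteration stops at the latest when $p_*\beta_kR(x^\dagger)\le(\sigma\delta)^p$, and*

$$D(x_n,w_n)\le\inf_{0<\alpha\le\beta_0}W(\alpha,c\delta)$$

*with $c$ as in* (2.4).

*Proof.* All Tikhonov pairs are supporting, and $E=D$ for them. Proposition 2.5 therefore applies for every $N$, with $\varepsilon=(1+\tau)\delta$. Part (a) gives the monotonicity and part (b) the termination. Part (c) with $N=n$ gives the inequality. $\square$

In particular, suppose that some a-priori choice $\alpha(\delta)\le\beta_0$ yields $W(\alpha(\delta),\delta)\le\varphi(\delta)$. Then $D(x_n,w_n)\le\varphi(c\delta)$, although the method knows neither $\varphi$ nor that choice. The competing parameter may depend on $x^\dagger$ and $\delta$ in any way, but not on the particular noise.

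One aim of [15] was to solve only one minimization problem. This is possible here too, if the problem has several unknowns. Its form is modeled on the weighted energy-dissipation functionals of [12].

Let $\tau=1$ and $0<\eta<1$. Over $x_0,\dots,x_N\in\mathcal D$ and $b_0,\dots,b_N\in B^\delta$, minimize

$$\sum_{k=0}^N\eta^k\Big(\frac1{p\beta_k}\|Fx_k-z_k\|^p+R(x_k)\Big),\qquad z_k:=\frac{b_k-\eta b_{k+1}}{1-\eta}, \tag{2.11}$$

where $b_{N+1}:=y^\delta$.

**Theorem 2.7.** *Let* (A1)–(A4) *hold, let $F$ be linear, and choose $N=N(\delta)$ so that $\beta_N=o(\delta^p)$. Then the convex problem* (2.11) *has a minimizer. For sufficiently small $\delta$, every minimizer, with the multipliers $w_k$ of its optimality conditions, satisfies*

$$D(x_N,w_N)\le\inf_{0<\alpha\le\beta_0}W\Big(\alpha,\frac{2\delta}{(1-\eta)\theta}\Big).$$

*Proof.* Existence follows as in Lemma 2.2. The optimality conditions give $w_k$ with

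$$\beta_kw_k\in J(z_k-Fx_k),\qquad F^\#w_k\in\partial R(x_k),\qquad \langle d_k,b-b_k\rangle\ge0\quad(b\in B^\delta).$$

For the last relation, note that the subgradient with respect to $b_k$ is $\eta^kd_k/(1-\eta)$. Thus $(x_k,w_k)$ is a Tikhonov pair for $(\beta_k,z_k)$. Furthermore,

$$z_k=b_k+\frac{\eta}{1-\eta}(b_k-b_{k+1}),\qquad z_{k-1}=b_k+\frac1{1-\eta}(b_{k-1}-b_k).$$

Hence $\langle d_k,z_k\rangle\le\langle d_k,b_k\rangle$. The latter is at most $\langle d_k,y\rangle$ and, for $k\ge1$, at most $\langle d_k,z_{k-1}\rangle$. This proves (2.9).

Proposition 2.5 now applies with $\varepsilon=2\delta/(1-\eta)$. By (b), $\|r_N\|=o(\delta)$, so $\varepsilon+\|r_N\|\le\varepsilon/\theta$ for small $\delta$. The assertion follows from (c). $\square$

**3. Nonlinear problems.** We return to the iteration (2.3). Throughout this section we assume that $\sigma>1+\tau$, and put

$$\kappa:=\frac{1+\tau}{\sigma}<1,\qquad C_0:=\frac{2p}{1-\kappa^p}.$$

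All asymptotic statements refer to $\delta\to0$ and are uniform in $y^\delta$.

We first show that convergence and the low order rates need no differentiability. The argument adapts the usual analysis of the sequential discrepancy principle [1, 9]. Define

$$m(t):=R(x^\dagger)-\inf\{R(x):x\in\mathcal D,\ \|F(x)-y\|\le t\},\qquad \psi(\delta):=\sup_{t\ge\delta}\frac{\delta\,m(t)}{t}.$$

Then $0\le m\le R(x^\dagger)$. By (A3) and (A4), $m(t)\to0$ as $t\to0$, and hence $\psi(\delta)\to0$.

**Theorem 3.1.** *Let* (A1)–(A4) *hold and $\sigma>1+\tau$. Then $n=O(|\log\delta|)$, and*

$$\|F(x_n)-y\|\le c\delta,\qquad R(x_n)\le R(x^\dagger)+(1+\tau)C_0\psi(\delta).$$

*Suppose in addition that a functional $\ell\ge0$ satisfies*

$$\ell(x)\le R(x)-R(x^\dagger)+\varphi(\|F(x)-y\|) \tag{3.1}$$

*whenever $R(x)\le R(x^\dagger)+\rho$ and $\|F(x)-y\|\le\rho$. Here $\rho>0$, and $\varphi$ is concave and strictly increasing with $\varphi(0)=0$. Then $\ell(x_n)=O(\varphi(\delta))$.*

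*Proof.* Comparison with $x^\dagger$ shows that every minimizer $x$ of (1.2) satisfies

$$\|z-F(x)\|^p\le\|z-y\|^p+p\alpha\big(R(x^\dagger)-R(x)\big). \tag{3.2}$$

Thus $\|r_k\|^p\le(\kappa\sigma\delta)^p+p\beta_kR(x^\dagger)$, which gives the bound on $n$. The residual estimate follows from the stopping rule.

If $n\ge1$, put $t:=\|r_{n-1}\|>\sigma\delta$. Then $\|z_{n-1}-y\|\le\kappa t$ and $\|F(x_{n-1})-y\|\le2t$. By (3.2), $(1-\kappa^p)t^p\le p\beta_{n-1}m(2t)$. Since $\|w_{n-1}\|=t^{p-1}/\beta_{n-1}$, we obtain

$$\frac{(\sigma\delta)^{p-1}}{\beta_{n-1}}\le\|w_{n-1}\|\le C_0\frac{\psi(\delta)}\delta. \tag{3.3}$$

The right inequality is trivial for $n=0$. Comparing $(x_n,z_n)$ with $(x^\dagger,y)$ in (2.3) gives

$$R(x_n)\le R(x^\dagger)+\langle w_{n-1},z_n-y\rangle\le R(x^\dagger)+(1+\tau)C_0\psi(\delta).$$

Under (3.1) we have $m\le\varphi$ on $[0,\rho]$. By concavity,

$$\psi(\delta)\le\max\{\varphi(\delta),\ \delta R(x^\dagger)/\rho\}=O(\varphi(\delta)).$$

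For small $\delta$ we may insert $x_n$ into (3.1), and the last assertion follows. $\square$

The source condition (A10) of [15] implies (3.1) with a linear $\varphi$, where $\ell$ is a multiple of the Bregman distance based at $x^\dagger$. The rate $O(\delta)$ obtained there is thus retained.

For the oracle inequality we need one more condition.

(A6) There are $\rho>0$ and $c_F\ge0$ such that

$$\|F(u)-F(x)-F'(x)(u-x)\|\le c_FD_\xi(u,x)$$

for all $u,x\in U:=\{x:R(x)\le R(x^\dagger)+\rho\}$ and all $\xi\in\partial R(x)$. Moreover, $\xi^\dagger:=F'(x^\dagger)^\#w^\dagger\in\partial R(x^\dagger)$ for some $w^\dagger\in Y^*\setminus\{0\}$.

**Theorem 3.2.** *Let* (A1)–(A6) *hold and $\sigma>1+\tau$. Assume that*

$$\lambda:=Kc_F\|w^\dagger\|<1,\qquad\text{where } K:=\max\{3p,\ C_0(2/\theta^2)^{p-1}\}.$$

*Then, for sufficiently small $\delta$,*

$$D(x_n,w_n)\le\frac{1+\lambda}{1-\lambda}\ \inf_{0<\alpha\le\beta_0}W(\alpha,c\delta).$$

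*Proof.* Put $\omega:=\|w^\dagger\|$. If $u,x\in U$ and $\xi=F'(x)^\#w\in\partial R(x)$, then (A6) gives

$$|E(u;x,w)-D_\xi(u,x)|\le c_F\|w\|\,D_\xi(u,x). \tag{3.4}$$

In particular, $(x^\dagger,w^\dagger)$ is supporting. Hence

$$R(x^\dagger)-R(u)\le\omega\|F(u)-y\|$$

for $u\in U$, and trivially also for $u\in\mathcal D\setminus U$. Thus $\psi(\delta)\le\omega\delta$, and for $n\ge1$ estimate (3.3) yields

$$(\sigma\delta)^{p-1}/\beta_n\le C_0\theta^{1-p}\omega. \tag{3.5}$$

For $n=0$ this holds when $\delta$ is small.

Let $\mathcal P$ be as in Proposition 2.5, with $N=n$ and $\varepsilon=(1+\tau)\delta$. Take $(x,w)\in\mathcal P$ with parameter $\alpha\ge\beta_n$, data $z$ and residual $r=z-F(x)$. Note that $\|z-y\|\le\sigma\delta/\theta$ and $\|w\|=\|r\|^{p-1}/\alpha$.

If $\|r\|\le2\sigma\delta/\theta$, then (3.5) gives $\|w\|\le K\omega$. Otherwise (3.2) gives $\frac12\|r\|^p\le\frac32p\alpha\omega\|r\|$, so $\|w\|\le3p\omega\le K\omega$. In both cases, (3.2) and (3.5) also give $R(x)\le R(x^\dagger)+O(\delta)$, uniformly on $\mathcal P$. So $x\in U$ for small $\delta$.

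By (3.4), all pairs in $\mathcal P$ are therefore supporting and satisfy

$$(1-\lambda)D(x,w)\le E(x^\dagger;x,w)\le(1+\lambda)D(x,w).$$

The assertion follows from Proposition 2.5(c). $\square$

These hypotheses are stronger than the usual ones, where the remainder estimate is needed only at $x=x^\dagger$ and $c_F\|w^\dagger\|<1$ suffices (cf. [15, Remark 2.1]).

We next obtain the enhanced rates of [14, 16] for both base points of the Bregman distance. The first part of the proof is a Tikhonov estimate of the kind found in [4, 16]. The second part transfers it to the final iterate.

Recall that $Y$ is $s$-smooth, $1<s\le2$, if its modulus of smoothness is $O(t^s)$. Then $Y^*$ has a modulus of convexity of power type $s_*$, and by [21] there is a $C>0$ such that

$$\langle w-\tilde w,a-\tilde a\rangle\ge C\max\{\|w\|,\|\tilde w\|\}^{p_*-s_*}\|w-\tilde w\|^{s_*} \tag{3.6}$$

for all $w\in J(a)$ and $\tilde w\in J(\tilde a)$, not both zero.

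**Theorem 3.3.** *In addition to the assumptions of Theorem* 3.2, *let $\tau>1$ and let $Y$ be $s$-smooth. Suppose that, for some $v\in X$ and $1<\mu\le2$,*

$$w^\dagger\in J(F'(x^\dagger)v),\qquad D_{\xi^\dagger}(x^\dagger-tv,x^\dagger)=O(t^\mu)\quad\text{as }t\downarrow0.$$

*Then*

$$D(x_n,w_n)+D_{\xi^\dagger}(x_n,x^\dagger)=O\big(\delta^{\mu s/(\mu+s-1)}\big).$$

*Proof.* Let $\delta$ be small. By the previous proof, the pairs $(x_i,w_i)$, $i\le n$, are supporting, and $\|w_i\|\le K\|w^\dagger\|$. Put

$$S_i:=\langle w_i-w^\dagger,F(x_i)-y\rangle=E_i+E(x_i;x^\dagger,w^\dagger)\ge E_i\ge0.$$

Let $k$ be the first index with $\gamma:=\gamma_k\le\delta^{s/(\mu+s-1)}$, so that $\gamma\sim\delta^{s/(\mu+s-1)}$. By (3.4), it suffices to show that $S_n=O(\gamma^\mu)$.

Let $j:=\min\{k,n\}$. Using Lemma 2.4 if $k>n$, we see that $(x_j,w_j)$ is a Tikhonov pair for $(\beta_k,z)$ with $\|z-y\|\le c\delta$. Put

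$$r:=z-F(x_j),\qquad h:=w_j-w^\dagger,\qquad a:=F'(x^\dagger)v,\qquad u:=x^\dagger-2\gamma v.$$

Since $R(u)=R(x^\dagger)+O(\gamma)$, we have $u\in U$. By (A6) and (3.4),

$$F(u)-y=-2\gamma a+O(\gamma^\mu),\qquad E(u;x^\dagger,w^\dagger)=O(\gamma^\mu).$$

As $h$ is bounded, identity (2.6) gives

$$0\le E(u;x_j,w_j)=E_j+2\gamma\langle h,a\rangle+O(\gamma^\mu).$$

We combine this with (3.6), applied to $w_j\in J(r/\gamma)$ and $w^\dagger\in J(a)$. With a constant $C_1>0$ independent of $\delta$,

$$\begin{aligned}S_j&=\langle h,z-y\rangle-\gamma\langle h,r/\gamma-a\rangle-\gamma\langle h,a\rangle\\&\le c\delta\|h\|-C_1\gamma\|h\|^{s_*}+\tfrac12S_j+O(\gamma^\mu).\end{aligned}$$

Young's inequality gives $(c+1)\delta\|h\|\le C_1\gamma\|h\|^{s_*}+O(\delta^s\gamma^{1-s})$, and $\delta^s\gamma^{1-s}=O(\gamma^\mu)$. Hence

$$S_j+\delta\|h\|=O(\gamma^\mu).$$

Finally, summing Proposition 2.5(a) and using (2.10), we get $(\tau-1)\delta\|w_n-w_j\|\le E_j\le S_j$. Therefore

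$$S_n\le c\delta\big(\|h\|+\|w_n-w_j\|\big)=O(\gamma^\mu).\qquad\square$$

**4. Optimality and saturation.** We first ask whether Theorem 2.6 can be improved. Let $F$ be the identity. By a *method* we mean any map that assigns to $(y^\delta,\delta)$ a pair $(x,w)$ with $w\in\partial R(x)$. We say that it *has constants* $(C,c)$, where $C,c>0$, if there is a $\delta_0>0$ such that

$$D(x,w)\le C\inf_{0<\alpha\le\beta_0}W(\alpha,c\delta)$$

whenever $R(x^\dagger)\le2$ and $\|y^\delta-y\|\le\delta\le\delta_0$. A *parameter choice rule* is a method that returns a Tikhonov pair for $(\alpha,y^\delta)$ with some $\alpha=\alpha(y^\delta,\delta)>0$.

**Proposition 4.1.** (i) *Let $X=Y=\mathbf R$ and $R(x)=|x|+(x-1)_+$. If a method has constants $(C,c)$, then $C\ge1$ and $c\ge2$.*

(ii) *Let $X=Y$ be the Euclidean plane and $p=2$. Let $R(x)=\frac12\|x\|^2$ if $x_2\ge0$, and $R(x)=\infty$ otherwise. Then no parameter choice rule has constants $(C,c)$, however large they are.*

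*Proof.* (i) The data $y^\delta=0$ are admissible for both $x^\dagger=\delta$ and $x^\dagger=-\delta$. Every pair with $w\in\partial R(x)$ satisfies $R(x)-wx\le R(0)=0$, and so

$$D_w(\delta,x)+D_w(-\delta,x)\ge2\delta.$$

For $\alpha=\beta_0$, $|z|\le(c+1)\delta$ and small $\delta$, the Tikhonov pair has $x=0$ and $|w|=|z|^{p-1}/\beta_0$. Hence $W(\beta_0,c\delta)\le\delta(1+o(1))$ for both solutions. This gives $C\ge1$.

Now suppose that $c<b<2$ for some $b$. Put $y_2:=1+b\delta$ and $y_1:=y_2-2\delta<1$, with $\delta$ small. For $x^\dagger=y_1$, take $\alpha=(2\delta)^{p-1}$. For all $|z-y_1|\le c\delta$, the minimizer is $z-2\delta\in(0,1)$, and its error is 0. For $x^\dagger=y_2$, take $\alpha$ so small that $(2\alpha)^{1/(p-1)}<(b-c)\delta$. For all $|z-y_2|\le c\delta$, the minimizer is $z-(2\alpha)^{1/(p-1)}>1$, and its error is again 0.

For $y^\delta=(y_1+y_2)/2$, the method must therefore have error 0 for both solutions. This means $w\in\partial R(y_1)\cap\partial R(y_2)=\{1\}\cap\{2\}$, which is impossible.

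(ii) The Tikhonov pair for $(\alpha,z)$ is $x=(z_1,(z_2)_+)/(1+\alpha)$ and $w=(z-x)/\alpha$. Its error is

$$D(x,w)=\tfrac12\|x^\dagger-x\|^2+x_2^\dagger\,(-z_2)_+/\alpha.$$

Thus $W(\delta,c\delta)=O(\delta^2)$ for $x^\dagger=(1,0)$, and $W(\delta^{2/3},c\delta)=O(\delta^{4/3})$ for $x^\dagger=(1,\delta/2)$. The data $y^\delta=(1,-\delta/2)$ are admissible for both solutions. The parameter chosen for these data would have to satisfy

$$\Big(\frac\alpha{1+\alpha}\Big)^2=O(\delta^2)\qquad\text{and}\qquad\frac{\delta^2}{4\alpha}=O(\delta^{4/3}).$$

These conditions contradict each other as $\delta\to0$. $\square$

We finally show that the functional (1.3) alone does not give enhanced rates. In Hilbert spaces this corresponds to the saturation of the discrepancy principle [5, 10], whose proofs use spectral theory. We use a friction iteration in its place.

Let $F$ be linear and $R(x^\dagger)>\inf R$. For small $\delta$, the functionals (1.3) and (2.5) with $\beta_0=\beta/p$ have the same minimizers. Indeed, a minimizer of (2.5) with $\|Fx-y^\delta\|<\delta$ would minimize $R$ locally, hence globally. This contradicts $R(x)\ge R(x^\dagger)-m(2\delta)$. So (1.3), which is at least $p$ times (2.5), equals $p$ times (2.5) at all minimizers of the latter.

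For small $\delta$, the worst-case error of (1.3) is therefore

$$e(\delta):=\sup\{D(x_0,w_0):\|y^\delta-y\|\le\delta\},$$

where $(x_0,w_0)$ is the first iterate of (2.3) with $\tau=1$ and $\beta_0=\beta(\delta)/p$.

**Theorem 4.2.** *Let* (A1)–(A4) *hold, let $Y$ be uniformly smooth, and let $F$ be linear with nonclosed range. Assume that $\partial R(x^\dagger)=\{\xi\}$ with $\xi\ne0$, and that $R^*$ is continuous at $\xi$. If $\beta(\delta)=O(\delta^p)$, then*

$$\sum_{k=1}^\infty2^ke(2^{-k})=\infty.$$

*In particular, $e(\delta)=O(\delta^{1+\epsilon})$ holds for no $\epsilon>0$.*

The conditions on $R$ hold, for example, for $R(x)=\frac1q\|x-x_*\|^q$ with $q>1$ on a smooth reflexive space, provided that $x^\dagger\ne x_*$.

*Proof.* Put

$$G(w):=R(x^\dagger)+R^*(F^\#w)-\langle w,y\rangle.$$

This function is convex, lower semicontinuous and nonnegative, with $G(0)<\infty$. It vanishes exactly when $F^\#w=\xi$. If $F^\#w\in\partial R(x)$, then $G(w)=D(x,w)$ and $Fx-y\in\partial G(w)$.

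Let $\gamma(\delta):=(\beta(\delta)/p)^{1/(p-1)}$ and

$$H_\delta(w):=G(w)+\gamma(\delta)\Phi(w)+\delta\|w\|.$$

By Lemma 2.2, the elements $Fx_0-y$, $z_0-Fx_0$ and $y^\delta-z_0$ are subgradients of these three terms at $w_0$. Hence $y^\delta-y\in\partial H_\delta(w_0)$. Since $Y^*$ is uniformly convex, $H_\delta$ is strictly convex, and this inclusion determines $w_0$. Consequently,

$$G(w)\le e(\delta)\quad\text{whenever }\partial H_\delta(w)\text{ contains an element of norm at most }\delta. \tag{4.1}$$

Suppose that the series converges. Put $\delta_k:=2^{-k}$ and $g_k:=2^k\gamma(\delta_k)$. Since $\gamma(\delta)=O(\delta^{p_*})$, we have $\sum g_k<\infty$.

Take any $j\ge1$ and any $v_j\in Y^*$ with $G(v_j)<\infty$. For $k>j$, let $v_k$ minimize the coercive functional $H_{\delta_k}+\delta_k\|\cdot-v_{k-1}\|$. The sum rule and (4.1) give $G(v_k)\le e(\delta_k)$. Comparison with $v_{k-1}$ gives

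$$\|v_k\|+\|v_k-v_{k-1}\|\le\|v_{k-1}\|+2^kG(v_{k-1})+g_k\big(\Phi(v_{k-1})-\Phi(v_k)\big). \tag{4.2}$$

If $\|v_k\|>\|v_{k-1}\|$, the last term is negative. So in any case $\|v_k\|\le\|v_{k-1}\|+2^kG(v_{k-1})$. It follows that

$$\|v_k\|\le\|v_j\|+\Delta,\qquad \Delta:=2^{j+1}G(v_j)+2\sum_{i>j}2^ie(\delta_i).$$

Summing (4.2) now shows that $\sum\|v_k-v_{k-1}\|<\infty$. Hence $v_k$ converges to some $\bar v$, and $G(\bar v)=0$ by lower semicontinuity. We obtain

$$F^\#\bar v=\xi,\qquad \|\bar v\|+\|v_j-\bar v\|\le\|v_j\|+\Delta+(\|v_j\|+\Delta)^{p_*}\sum_{i>j}g_i. \tag{4.3}$$

Starting from $v_1=0$, we find in particular a $w^\dagger$ with $F^\#w^\dagger=\xi$. By the closed range theorem, the range of $F^\#$ is not closed. Using the continuity of $R^*$ at $\xi$, we can therefore choose $h_j\in Y^*$ with

$$\|h_j\|\le2,\qquad \operatorname{dist}(h_j,\ker F^\#)=1,\qquad F^\#h_j\to0,\qquad G(w^\dagger+h_j)\le4^{-j}.$$

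For each $j$, start the construction afresh from $v_j=w^\dagger+h_j$. Call the limit $a_j$, and put $b_j:=w^\dagger+h_j-a_j$. By (4.3), both sequences are bounded, and

$$\|a_j\|+\|b_j\|-\|a_j+b_j\|\to0.$$

Moreover, $\|a_j\|\ge\|\xi\|/\|F\|$, and $\|b_j\|\ge1$ because $b_j-h_j\in\ker F^\#$.

Write $\hat a:=a/\|a\|$. For nonzero $a$ and $b$, the triangle inequality gives

$$\|a\|+\|b\|-\|a+b\|\ge\min\{\|a\|,\|b\|\}\big(2-\|\hat a+\hat b\|\big).$$

Thus $\|\hat a_j+\hat b_j\|\to2$, and uniform convexity yields $\hat a_j-\hat b_j\to0$. However, $F^\#\hat b_j=F^\#h_j/\|b_j\|\to0$, whereas $F^\#\hat a_j=\xi/\|a_j\|$ stays away from 0. This is a contradiction. $\square$

**5. Application to nonlinear integral equations.** We first record an elementary estimate. For $1<q<\infty$ and real $a,b$,

$$\tfrac1q|a|^q-\tfrac1q|b|^q-|b|^{q-1}\operatorname{sgn}(b)(a-b)\ \asymp\ (|a|+|b|)^{q-2}|a-b|^2, \tag{5.1}$$

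with constants depending only on $q$. Indeed, both sides are homogeneous of degree $q$, and their quotient extends to a positive continuous function on $|a|+|b|=1$.

The right side of (5.1) is symmetric. So for the penalties $\frac1q\|x-x_*\|_{L^q}^q$ and $\frac1q\|(x-x_*)'\|_{L^q}^q$, the two orders of the Bregman distance are equivalent. For these penalties, Theorem 4.2 also holds for the distance used in [15], and so do the oracle inequalities, up to a factor depending on $q$.

We now take up the example of [15, Section 3]. Let $X=W_0^{1,q}[0,1]$ with $\|x\|:=\|x'\|_{L^q}$ and $1<q\le2$. Let $Y=L^\nu[0,1]$ with $1<\nu<\infty$, and put

$$R(x):=\frac1q\|x-x_*\|^q,\qquad F(x)(t):=\int_0^1g(t,t',x(t'))\,dt'.$$

We assume that (1.1) is solvable. The kernel $g$ is measurable and has a derivative $D_3g$ in its third variable. Both $g(\cdot,\cdot,0)$ and $D_3g(\cdot,\cdot,0)$ belong to $L^\nu([0,1]^2)$. Finally, for every $M>0$ there is a $g_M\in L^\nu([0,1]^2)$ with

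$$|D_3g(t,t',u_1)-D_3g(t,t',u_2)|\le g_M(t,t')|u_1-u_2|\qquad\text{for }|u_1|,|u_2|\le M.$$

Then $F$ is Fréchet differentiable on $C[0,1]$, into which $X$ is compactly embedded. Hence (A1)–(A5) hold. On bounded subsets of $X$, the Taylor remainder of $F$ is $O(\|u-x\|^2)$. By (5.1) and Hölder's inequality,

$$\|u-x\|^2\le C_q\big(\|u-x_*\|+\|x-x_*\|\big)^{2-q}D_\xi(u,x). \tag{5.2}$$

This proves the remainder estimate in (A6).

Choose $\tau>1$ and $\sigma>1+\tau$. Suppose that $\xi^\dagger=F'(x^\dagger)^\#w^\dagger$ with $w^\dagger\ne0$ and $Kc_F\|w^\dagger\|<1$. Then the oracle inequality of Theorem 3.2 holds. Under this source condition, [15] gives the rate $O(\delta)$ for the Bregman distance of the minimizers of (1.3), and hence $O(\delta^{1/2})$ in norm.

Suppose in addition that

$$|w^\dagger|^{\nu_*-1}\operatorname{sgn}w^\dagger=F'(x^\dagger)v\qquad\text{for some }v\in X.$$

After rescaling $v$, this means $w^\dagger\in J(F'(x^\dagger)v)$. The space $L^\nu$ is $s$-smooth with $s=\min\{\nu,2\}$. By (5.1), the remaining condition of Theorem 3.3 always holds with $\mu=q$. It holds with $\mu=2$ if

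$$\int_0^1|(x^\dagger-x_*)'|^{q-2}|v'|^2\,dt<\infty.$$

Theorem 3.3 and (5.2) now give

$$\|x_n-x^\dagger\|=O\big(\delta^{\mu s/(2(\mu+s-1))}\big).$$

For $\mu=2$ and $\nu\ge2$, this is $O(\delta^{2/3})$. The same parameters $\beta_0$, $\theta$, $\tau$ and $\sigma$ serve in all these cases, so one need not know which of the additional conditions are satisfied.
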